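# Sharp Large-Degree Limits for Causal Inference from Aggregated Relational Data When Assignment Depends on the Hidden Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a network is only partly measured, spillovers can be estimated by imputing exposures from a graph model. Wilkins-Reeves et al. (2026) do so with an imputation law that ignores treatment, and leave observational assignment open. We determine how far any method can go when assignment may depend on the hidden edges but is exactly a Bernoulli trial given the survey. Our setting is a sparse blockmodel with observed groups and large fixed mean degree $d$, top-coded aggregated relational data, and binary outcomes whose means are linear in the treated share of neighbors.

With group intercepts in the outcome model, we identify the factors by which such an assignment can undetectably rescale the spillover. Up to endpoints, they form an explicit interval that does not shrink as $d$ grows. For two equal, uniformly mixing groups treated at rates $\pi>1/2$ and $1-\pi$, the sign of the spillover is recoverable when $\pi$ exceeds a threshold of about $0.789$. Below it, the sign need not be recoverable even if the design is disclosed. For the average direct effect, with heterogeneous effects, an Erdős–Rényi network and treatment rate $1/2$, the minimax error is asymptotic to $2P_*\gamma/\sqrt d$. Here $\gamma$ is the spillover and $P_*\approx0.7632$ is the Parisi constant.

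## 1 INTRODUCTION

Treatments in networked populations are often allocated by someone who knows more about the network than the analyst does. A village leader may choose recipients, or households may enroll because of who their friends are. Formal designs also use the graph, as in graph cluster randomization (Ugander and Yin, 2023) and network-based seeding (Beaman et al., 2021). The analyst may see only **aggregated relational data (ARD)**, which record how many friends each person has in each of a few groups.

Wilkins-Reeves et al. (2026) develop inference from such a partial measurement $G^*$ of a single network $G$. They average exposures over the law of $G$ given $G^*$ and covariates, and obtain asymptotic normality when the graph model is learned quickly enough. The imputation law does not condition on the assignment $A$. Their setup allows assignment that is exogenous given the graph and covariates, and their conclusion lists observational designs as open.

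This paper asks what can be learned when $A$ depends on $G$. We make the other parts of the problem favorable. The graph model is known, everyone answers the survey, and the outcome model is correct. There is no confounding given $G$. Given the survey, treatments are exactly independent coin flips with known probabilities, so no balance check can distinguish the design from a randomized trial.

We work in a sparse blockmodel whose blocks are the surveyed groups. Answers are top-coded at a level that may be arbitrarily high but is fixed. Outcomes are binary, with means linear in the treated share of neighbors. The population size tends to infinity first, and the constants are sharp as the mean degree $d$ then grows.

Our first result concerns the spillover coefficient in a model with group intercepts (Theorem 3.1). A design can make a spillover $\gamma$ indistinguishable from a spillover $\rho\gamma$ in a randomized trial. We find the interval of possible $\rho$, up to its endpoints. The interval involves no sensitivity parameter, and it excludes zero when an explicit constant $\kappa$ is below one. When $\kappa>1$, there is a design under which even the sign of $\gamma$ cannot be learned, although the full network would give a root-$n$ estimate.

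Our second result concerns the average direct effect and the global treatment contrast, with effects that may vary with the survey answers (Theorem 3.3). On an Erdős–Rényi network with treatment rate $1/2$, the minimax error is asymptotic to $2P_*\gamma/\sqrt d$, where $P_*$ is the ground-state energy of the Sherrington–Kirkpatrick model.

Exogeneity given the graph therefore does not justify leaving $A$ out of the imputation law. Theorem 3.2 of Wilkins-Reeves et al. is not contradicted, since it assumes that the proxy moments are centered. Our results show that this centering can fail undetectably, and they measure what any replacement procedure can achieve.

Section 2 gives the model, Section 3 states the results, and Section 4 evaluates them for two groups. Appendix A contains the proofs.

### 1.1 RELATED WORK

Three lines of work are closest. The first imputes network features from partial data (Chandrasekhar and Lewis, 2011; Breza et al., 2020, 2023; Wilkins-Reeves et al., 2026). It is well known that omitting an analysis variable from an imputation model can cause bias (Meng, 1994). Marray (2025) corrects spillover estimates for network-dependent treatment by modeling the dependence with a copula. We place no model on that dependence.

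The second bounds causal effects under network uncertainty (Egami, 2021; Weinstein and Nevo, 2026), or studies which designs permit estimation under unknown interference (Sävje et al., 2021). The nearest result is due to Tseng (2026), who shows that ARD with non-respondents can leave the sign of a spillover projection unidentified and gives a sorting test for this. That ambiguity comes from permuting the link probabilities of non-respondents while outcome means are unrestricted. It is absent here, since everyone responds and all link probabilities are known. Ours comes from dependence between treatment and the realized edges, and it persists in a parametric outcome model.

The third supplies probabilistic tools. The constant $P_*$ enters through the extremal-bisection theorem of Dembo et al. (2017), which we use as stated. Lemma A.4 shows that extremal bisections can also balance every class of survey answers. Its rewiring argument is in the spirit of their comparison of Erdős–Rényi and regular graphs. Bhattacharya and Sen (2025) use the Parisi formula for a different purpose, to evaluate causal effects when outcomes interact. The Gaussian threshold calculation behind $\kappa$ is familiar from the analysis of Boolean functions (Khot et al., 2007). Bounded functions with prescribed marginals, as in Lemma A.3, are studied by Gutmann et al. (1991).

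## 2 ENVIRONMENT

Each of $n$ people belongs to an observed group $t_i\in\{1,\dots,T\}$. Group $t$ has $\omega_tn+O(1)$ members, with $\omega_t>0$. Edges of the simple undirected graph $G$ are independent, with

$$P(G_{ij}=1)=dB_{t_it_j}/n,$$

where $B$ is symmetric with positive entries. The analyst knows $d$ and $B$. Put

$$\lambda_{st}=dB_{st}\omega_t,\qquad \lambda_s=\sum_t\lambda_{st},\qquad b_{st}=\lambda_{st}/\lambda_s.$$

The mixing shares $b_{st}$ do not depend on $d$, and $\omega_s\lambda_{st}=\omega_t\lambda_{ts}$.

The **row** of person $i$ is $y_i=(y_{it})_t$, where $y_{it}$ counts the friends of $i$ in group $t$. The degree is $|y_i|=\sum_ty_{it}$. Answers are top-coded at an integer $M=M(d)\ge2\max_s\lambda_s$, which is otherwise arbitrary. The **class** of $i$ and the network measurement are

$$c_i=\big(t_i,(\min\{y_{it},M\})_t\big),\qquad G^*=(c_i)_{i\le n}.$$

Class $c$ has $n_c$ members. The analyst observes $(G^*,A,Y)$.

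Limits in probability are taken as $n\to\infty$ with $d$ and $M$ fixed. "Large $d$" means that $d$ exceeds a threshold that does not depend on $n$ or $M$.

### 2.1 ASSIGNMENT MECHANISMS

Fix treatment rates $\pi_t\in(0,1)$. A design specifies, for each $n$, the law of $A\in\{0,1\}^n$ given $G$.

**Definition 2.1** (Apparently randomized designs)**.** *A design belongs to $\mathcal D$ if, conditional on $G^*$, the $A_i$ are independent Bernoulli$(\pi_{t_i})$ variables. The randomized trial $D_0\in\mathcal D$ draws these variables independently of $G$.*

All designs in $\mathcal D$ give $(G^*,A)$ the same law.

### 2.2 THE STRUCTURAL MODEL AND THE PROXY EXPOSURE

For a person in group $s$, define

$$\bar\pi_s=\sum_tb_{st}\pi_t,\qquad V_i=\frac1{|y_i|}\sum_jG_{ij}A_j,\qquad u_i=\sum_t\frac{y_{it}}{|y_i|}(\pi_t-\bar\pi_s).$$

For isolated people set $V_i=\bar\pi_s$ and $u_i=0$, which only normalizes their intercept. Under $D_0$, the mean of the exposure $V_i$ given $y_i$ is the proxy $\bar\pi_s+u_i$.

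Outcomes are $Y_i=\mathbf 1\{\varepsilon_i\le q_i\}$, where the $\varepsilon_i$ are i.i.d. uniform on $[0,1]$ and independent of $(G,A)$. Our first response model is

$$q_i=\alpha_{t_i}+\tau A_i+\gamma(V_i-\bar\pi_{t_i}).\tag{1}$$

We call $(\alpha,\tau,\gamma)$ **admissible** if (1) lies in $(0,1)$ for every group, every treatment, and every exposure in $[0,1]$. Because the group intercepts are unknown, $\gamma$ must be learned from variation within groups.

## 3 LIMITS OF INFERENCE

Two sequences of laws are **mutually contiguous** if events whose probability tends to zero under one also have probability tending to zero under the other. No consistent test separates such sequences. An estimator with a constant probability limit under one has the same limit under the other.

### 3.1 THE SPILLOVER EFFECT

Suppose the $\pi_t$ are not all equal. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $w\in\mathbb R^T$, put

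$$v_s=\sum_tb_{st}(\pi_t-\bar\pi_s)^2,\qquad \varphi_t=\phi\big(\Phi^{-1}(\pi_t)\big),\qquad \sigma_t(w)^2=\frac1{\omega_t}\sum_s\omega_sb_{st}v_sw_s^2.$$

Define

$$\kappa=\min\Big\{\sum_t\omega_t\varphi_t\,\sigma_t(w)\;:\;\sum_s\omega_sv_sw_s=1\Big\}\tag{2}$$

and

$$\mathcal R=\Big\{\rho:\ |\rho-1|\le\kappa,\ \text{ and }\ 0\le\bar\pi_s+\rho(\pi_t-\bar\pi_s)\le1\text{ for all }s,t\Big\}.$$

The interval $\mathcal R$ contains $1$ in its interior and does not depend on $d$. With $w$ a minimizer in (2), consider the weighted proxy estimator

$$\hat\gamma=\frac{\sum_iz_iY_i}{\sum_iz_iu_i},\qquad z_i=w_{t_i}|y_i|\,u_i\,\mathbf 1\{|y_i|<M\}.$$

It is computable from the observed data.

**Theorem 3.1** (Undetectable distortions of the spillover)**.** *Consider model (1), with the $\pi_t$ not all equal.*

*(a) For every $\epsilon>0$ and large $d$, every admissible parameter and every design in $\mathcal D$ satisfy*

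$$|\hat\gamma-\gamma|\le(\kappa+\epsilon)|\gamma|+o_P(1).$$

*Under $D_0$, the estimator $\hat\gamma$ is consistent.*

*(b) Let $\rho$ be in the interior of $\mathcal R$. For large $d$ there is a design $D_\rho\in\mathcal D$ with the following property. Whenever both parameters are admissible, the laws of $(G^*,A,Y)$ under $(D_\rho;\alpha,\tau,\gamma)$ and $(D_0;\alpha,\tau,\rho\gamma)$ are mutually contiguous.*

*(c) Let $\rho\notin\mathcal R$. For large $d$ and every $\gamma\ne0$, a consistent test separates $(D_0;\alpha',\tau',\rho\gamma)$ from $(D;\alpha,\tau,\gamma)$, for all $D\in\mathcal D$ and all admissible choices of the other parameters.*

Two effects of the same order explain why $d$ drops out. The proxy varies by about $d^{-1/2}$ within a group. One binary treatment must serve about $d$ friends, so its correlation with each friend's row can typically be only about $d^{-1/2}$. The constant $\kappa$ is the ratio of the two effects.

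The design $D_\rho$ is local, apart from a final adjustment of $O_P(\sqrt n)$ treatments. A person's treatment probability depends only on the groups and rows of that person and their friends. The main work is to match the outcome mean exactly in every class and treatment arm, including rare classes, because any fixed discrepancy would be detected as $n\to\infty$.

**Corollary 3.2** (Threshold for the sign)**.** *In the setting of Theorem 3.1, the following hold for large $d$.*

*(i) If $\kappa<1$, then $\hat\gamma$ has the sign of $\gamma$ with probability tending to one, for every $\gamma\ne0$ and every design in $\mathcal D$.*

*(ii) If $\kappa>1$, there is one design in $\mathcal D$ under which any two admissible parameters differing only in $\gamma$ give mutually contiguous laws. The sign of $\gamma$ cannot be learned even if this design is known. Under the same design, $\gamma$ can be estimated at rate $n^{-1/2}$ if $G$ is observed.*

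When $\kappa>1$, the interior of $\mathcal R$ also contains negative values. For these $\rho$, with $\gamma\neq0$ and parameters as in Theorem 3.1(b), every estimator that is consistent in the randomized trial converges under $D_\rho$ to a value of the wrong sign.

### 3.2 THE DIRECT EFFECT AND THE GLOBAL CONTRAST

Now take $B_{st}=1$ and $\pi_t=1/2$ for all $s,t$, with any $T\ge1$. Let baseline outcomes and direct effects vary by class:

$$q_i=p_{c_i,A_i}+\gamma V_i,\qquad p_{c,a}\in[0,1-\gamma].\tag{3}$$

Here $\gamma\in(0,1/2)$ is known and $p$ is unknown. Some heterogeneity is needed for a lower bound, since isolated people would reveal a constant direct effect. The target is

$$\bar\tau=\frac1n\sum_i(p_{c_i,1}-p_{c_i,0}).$$

The contrast between treating everyone and treating no one equals $\bar\tau$ plus $\gamma$ times the observed share of non-isolated people. The two estimation problems are therefore equivalent.

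Let $\operatorname{err}(d)$ be the infimum of those $r$ for which some estimator sequence satisfies

$$\sup_{p,\ D\in\mathcal D}P\big(|\hat\tau-\bar\tau|>r\big)\longrightarrow0\qquad(n\to\infty).$$

**Theorem 3.3** (Minimax error)**.** *In model (3), with $B_{st}=1$ and $\pi_t=1/2$,*

$$\lim_{d\to\infty}\sqrt d\,\operatorname{err}(d)=2P_*\gamma\approx1.526\,\gamma.$$

*The difference in means stratified by class attains this limit.*

Under $D_0$, the same estimator has error $O_P(n^{-1/2})$. An unknown network-dependent design replaces this rate by an error floor that does not decrease with $n$.

## 4 A TWO-GROUP EXAMPLE

Take two equal groups in which a share $b\in(0,1)$ of each person's expected friends are in their own group. Let $\pi_1=\pi>1/2$ and $\pi_2=1-\pi$. By symmetry and convexity, (2) has a minimizer with $w_1=w_2$. Hence

$$\kappa=\frac{\phi(\Phi^{-1}(\pi))}{(2\pi-1)\sqrt{b(1-b)}}.$$

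Uniform mixing, $b=1/2$, gives the smallest value. In that case $\kappa=1$ at $\pi\approx0.789$. The table evaluates the large-degree formulas for $b=1/2$.

| Treatment rates | $\kappa$ | $\mathcal R$ | Sign recoverable under every design in $\mathcal D$ |
|---|---|---|---|
| 0.60, 0.40 | 3.86 | $[-2.86,\ 4.86]$ | no |
| 2/3, 1/3 | 2.18 | $[-1.18,\ 3.00]$ | no |
| 0.75, 0.25 | 1.27 | $[-0.27,\ 2.00]$ | no |
| 0.80, 0.20 | 0.93 | $[0.07,\ 1.67]$ | yes |
| 0.90, 0.10 | 0.44 | $[0.56,\ 1.25]$ | yes |

At rates $2/3$ and $1/3$, a beneficial spillover can be indistinguishable from a harmful one of the same size. The requirement that exposures lie in $[0,1]$ never settles the sign on its own. The positive conclusions in the last two rows come from the bound $|\rho-1|\le\kappa$.

## 5 CONCLUSION

In the models studied here, knowing the graph law and observing exact randomization given the survey do not make proxy exposures valid. The damage is nevertheless bounded. The spillover is determined up to a factor in $\mathcal R$, and in the Erdős–Rényi model the direct effect is determined up to about $2P_*\gamma/\sqrt d$.

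Several cases remain open. We do not settle the endpoints of $\mathcal R$, the case $\kappa=1$, or the exact constants at small $d$. The lower bounds use a finite top-code and binary outcomes, and richer outcomes could reveal more about the hidden exposures. Our designs are worst cases, so the results do not show that any particular empirical study is biased.

## A BACKGROUND AND PROOFS

We write "w.h.p." for probability tending to one as $n\to\infty$, and $o_d(1)$ for a quantity tending to zero as $d\to\infty$. Constants in $O_P(\cdot)$, and all constants in Section A.1, may depend on $d$ and $M$. Other constants do not. The symbol $\mathcal N$ denotes a standard normal variable.

### A.1 LOCAL AVERAGES AND CONTIGUITY

Let $\mathbb E_s$ denote expectation in the branching tree whose root is in group $s$, and in which a vertex of group $r$ has independent Poisson$(\lambda_{rt})$ numbers of children in each group $t$. Vertices of the graph and of the tree carry i.i.d. uniform marks for randomization.

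**Lemma A.1** (Local averages)**.** *Let $F_i$ be an isomorphism-invariant function of the marked neighborhood of $i$ of some fixed radius. If $F$ is bounded, then*

$$\sum_{i:t_i=s}F_i=n\omega_s\mathbb E_sF+O_P(\sqrt n).$$

*If only $|F_i|\le C(1+|y_i|)^2$, the same holds with error $o_P(n)$.*

*Proof.* This is the standard local coupling. Explore the neighborhoods of one or two specified vertices, coupling binomial offspring counts with Poisson counts. The probability of a discrepancy or a repeated vertex is at most $C/n$ times the expected squared size of the trees, which is finite. The neighborhoods therefore agree with independent trees except with probability $O(1/n)$.

For bounded $F$, the sum thus has the stated mean up to $O(1)$, and variance $O(n)$. The second claim follows by truncation, since degrees have bounded moments. □

A **cell** is a set $C_{ca}=\{i:c_i=c,\ A_i=a\}$. The number $m$ of possible cells is fixed. Under any design in $\mathcal D$, every cell has size of order $n$ w.h.p. We call a construction **equivariant** if it commutes in law with relabelings that preserve groups.

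**Lemma A.2** (Matching cell means suffices)**.** *Consider two models. Each has an equivariant design in $\mathcal D$ and conditionally independent binary outcomes with equivariant success probabilities $q_i(G,A)\in[\eta,1-\eta]$, for a fixed $\eta>0$. Suppose both satisfy*

$$\sum_{i\in C_{ca}}q_i=|C_{ca}|\,\mu_{ca}+O_P(\sqrt n)\quad\text{for all }c,a,\tag{4}$$

*with the same nonrandom $\mu_{ca}$, which may depend on $n$. Then their laws of $(G^*,A,Y)$ are mutually contiguous.*

*Proof.* Call the models $Q$ and $Q'$. The variable $W=(G^*,A)$ has the same law in both. Let $S$ be the vector of outcome totals in the cells. By equivariance, $Y$ is uniform given $(W,S)$ over the vectors with those totals. It suffices to treat $(W,S)$.

Let $\Lambda_L(W)$ be the set of integer vectors within $L\sqrt n$ of $(|C_{ca}|\mu_{ca})$ in every coordinate. Let $\mathcal G_{L'}$ be the event that all errors in (4) are at most $L'\sqrt n$.

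By the local limit theorem, a sum of independent Bernoulli variables with variance $\sigma^2$ has point probabilities within $O(\sigma^{-2})$ of the matching normal density (see Petrov, 1975, Chapter VII). When all cells have size of order $n$, it follows that

$$P(S=x\mid G,A)\le Cn^{-m/2}\quad\text{for all }x,$$

$$P(S=x\mid G,A)\ge c_{L,L'}\,n^{-m/2}\quad\text{for }x\in\Lambda_L,\text{ on }\mathcal G_{L'}.$$

Suppose $Q(E_n)\to0$, and put

$$\xi_n(W)=n^{-m/2}\,\big|\{x\in\Lambda_L:(W,x)\in E_n\}\big|\le(2L+1)^m.$$

The lower bound gives $E_Q[\xi_n\mathbf 1_{\mathcal G_{L'}}]\to0$ for every $L'$. By (4), $E\xi_n\to0$. This expectation is the same in both models. The upper bound now gives

$$Q'(E_n)\le C\,E\xi_n+Q'(S\notin\Lambda_L)+o(1).$$

Let $n\to\infty$ and then $L\to\infty$. The middle term vanishes by (4) and Chebyshev's inequality. The reverse direction is identical. □

### A.2 ASSIGNMENT RULES WITH PRESCRIBED INFLUENCES

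**Lemma A.3.** *Fix $\pi\in(0,1)$, $\eta>0$, and $0<\sigma<\phi(\Phi^{-1}(\pi))$. For each $d$, let $W_1,\dots,W_N$ be independent discrete variables, with $N=N(d)$, whose values are labeled typical or atypical. Let $X_k=X_k(W_k)$ have mean zero, with $\pi+X_k\in[\eta,1-\eta]$. Suppose that, as $d\to\infty$,*

$$\sum_kP(W_k\text{ atypical})\to0,\qquad \max_k\sup_{\text{typical}}|X_k|\to0,\qquad \sum_kEX_k^2\to\sigma^2.$$

*Then for large $d$ there is a function $f(W_1,\dots,W_N)\in[0,1]$ with*

$$E[f\mid W_k]=\pi+X_k\quad\text{for every }k.$$

*Proof.* **All values typical.** The indicator $\mathbf 1\{\mathcal N>\Phi^{-1}(1-\pi)\}$ has mean $\pi$, and its covariance with $\mathcal N$ is $\phi(\Phi^{-1}(\pi))>\sigma$. Smooth it slightly, shifting the threshold to keep the mean. Then shrink it toward $\pi$ until the covariance is $\sigma$. By Gaussian integration by parts, this yields a function $F$ with bounded first and second derivatives such that, for some $\delta>0$,

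$$2\delta\le F\le1-2\delta,\qquad EF(\sigma\mathcal N)=\pi,\qquad EF'(\sigma\mathcal N)=1.$$

The sum $S=\sum_kX_k$ converges in law to $\sigma\mathcal N$ by Lindeberg's theorem. Hence $EF(S)\to\pi$, and $EF'(S-X_k)\to1$ uniformly in $k$. Define the mean-zero residuals

$$r_k=X_k-\big(E[F(S)\mid W_k]-EF(S)\big).$$

Taylor expansion around $S-X_k$ gives $|r_k|\le o_d(1)|X_k|+C(X_k^2+EX_k^2)$. Thus $\max_k\|r_k\|_\infty\to0$ and $\sum_kEr_k^2\to0$.

We add these residuals through a stopped martingale. Set $L_0=0$ and

$$E_k=\{\max_{l<k}|L_l|\le\delta\},\qquad L_k=L_{k-1}+\frac{r_k\mathbf 1_{E_k}}{P(E_k)}.$$

If $P(E_l)\ge1/2$ for all $l\le k$, Doob's inequality gives

$$P(E_{k+1}^c)\le4\delta^{-2}\sum_lEr_l^2\le1/2.$$

By induction all denominators are at least $1/2$, so $|L_N|\le\delta+2\max_k\|r_k\|_\infty$.

Given $W_k$, earlier increments have mean zero by independence. Later increments have mean zero because each contains an independent centered factor. The $k$th increment has conditional mean $r_k$. Therefore

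$$f=F(S)+L_N+\pi-EF(S)$$

has the required conditional means. It lies in $[\delta/2,1-\delta/2]$ for large $d$.

**General case.** Let $p_k=P(W_k\text{ typical})$ and $p=\prod_kp_k$, so that $p\to1$. Condition every input to be typical and put

$$X_k'=(p_k/p)\big(X_k-E[X_k\mid\text{typical}]\big).$$

Since $E[X_k\mid\text{typical}]=O(1-p_k)$, these variables satisfy the hypotheses of the first case. Let $f_0$ be the resulting function, and define

$$f=\begin{cases}f_0+e&\text{if all inputs are typical},\\ \pi+(p_k/p)X_k&\text{if }W_k\text{ is the only atypical input},\\ \pi&\text{otherwise}.\end{cases}$$

Choose the constant $e$ so that $Ef=\pi$. Then $e=O(1-p)$, and $f\in[0,1]$ for large $d$.

The inputs other than $W_k$ are all typical with probability $p/p_k$. Hence $E[f\mid W_k]-\pi-X_k$ is zero on atypical values and constant on typical values. Its mean is zero, so it vanishes everywhere. □

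### A.3 PROOF OF THEOREM 3.1(b)

Let $\mathbb E_{st}$ denote expectation over the row $y$ of a group-$s$ vertex reached from a group-$t$ neighbor in the tree. This row is the $t$th unit vector plus independent Poisson$(\lambda_{sr})$ counts, and

$$\lambda_{st}\mathbb E_{st}F=\mathbb E_s[y_tF]$$

for functions $F$ of the row. Given $|y|$, the groups of the other $|y|-1$ friends are i.i.d. with probabilities $b_{sr}$. Put $\ell_s=\mathbb E_{st}[1/|y|]=(1-e^{-\lambda_s})/\lambda_s$. Then

$$\mathbb E_{st}[y_r/|y|]=\ell_s\mathbf 1\{r=t\}+(1-\ell_s)b_{sr},\tag{5}$$

$$\mathbb E_{st}u=O(1/d),\qquad \lambda_s\mathbb E_{st}u^2\to v_s,\qquad \mathbb E_{st}u^4=O(d^{-2}).\tag{6}$$

At the root, $\mathbb E_s[u\mid |y|]=0$.

Call a group-$s$ row **typical** if $|y_r-\lambda_{sr}|\le d^{2/3}$ for all $r$. Atypical rows have probability at most $Ce^{-cd^{1/3}}$ under both laws. On typical rows, both $u$ and $y_r/|y|-b_{sr}$ are $O(d^{-1/3})$.

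**Step 1: Divide the distortion among groups.** Consider the vectors $\big(\omega_sv_s\sum_tb_{st}k_{st}\big)_s$, where the matrix $k$ ranges over those satisfying $\sigma_t(k_{\cdot t})\le\varphi_t$ for all $t$. They form a compact convex set. By Cauchy–Schwarz, its support function is $w\mapsto\sum_t\omega_t\varphi_t\sigma_t(w)$. By (2), the set contains $\kappa(\omega_sv_s)_s$.

Multiply the corresponding matrix by $(\rho-1)/\kappa$, which has absolute value less than one. This gives

$$\sum_tb_{st}k_{st}=\rho-1\quad\text{for all }s,\qquad \sigma_t(k_{\cdot t})<\varphi_t\quad\text{for all }t.\tag{7}$$

Since $T\ge2$, a small perturbation preserves (7) and makes every $k_{st}$ nonzero.

**Step 2: Choose exact influences.** The function $\Delta_{st}(y)$ will be the shift in the treatment probability of a group-$t$ friend of a group-$s$ person with row $y$. For $y\ne0$, start with

$$\Delta^0_{st}(y)=\begin{cases}\Big(k_{st}+\rho-1-\sum_r\dfrac{y_r}{|y|}k_{sr}\Big)u&\text{if }y\text{ is typical},\\[2mm] \bar\pi_s+\rho u-\pi_t&\text{otherwise}.\end{cases}$$

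In both cases $\sum_t(y_t/|y|)\Delta^0_{st}=(\rho-1)u$. On typical rows, (7) gives $\Delta^0_{st}=k_{st}u+O(d^{-2/3})$. Thus $e_{st}=\mathbb E_{st}\Delta^0_{st}$ is $O(d^{-2/3})$, and

$$\sum_t\lambda_{st}e_{st}=(\rho-1)\,\mathbb E_s[|y|u]=0.$$

Now set

$$\Delta_{st}=\Delta^0_{st}-\frac1{1-\ell_s}\Big(e_{st}-\sum_r\frac{y_r}{|y|}e_{sr}\Big).$$

By (5) and (6),

$$\sum_t\frac{y_t}{|y|}\Delta_{st}=(\rho-1)u,\qquad \mathbb E_{st}\Delta_{st}=0,\qquad \lambda_s\mathbb E_{st}\Delta_{st}^2\to k_{st}^2v_s.\tag{8}$$

On typical rows, $\Delta_{st}=O(d^{-1/3})$. On atypical rows, $\pi_t+\Delta^0_{st}$ is a convex combination of the numbers $\bar\pi_s+\rho(\pi_r-\bar\pi_s)$. These lie in $(0,1)$ because $\rho$ is interior to $\mathcal R$. So $\pi_t+\Delta_{st}$ is bounded away from $0$ and $1$, uniformly for large $d$.

**Step 3: Prevent correlation between adjacent treatments.** Write $\nu_l=\mathbb E_{st}[\Delta_{st}^l\mathbf 1_{\rm typical}]$ for $l=0,1,2$, and put

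$$\psi_{st}(y)=\mathbf 1_{\rm typical}\,\frac{\nu_2-\nu_1\Delta_{st}(y)}{\nu_0\nu_2-\nu_1^2}.$$

Here $\nu_0\to1$ and $\nu_1=O(e^{-cd^{1/3}})$. Also $\nu_2$ is of order $1/d$, because $k_{st}\neq0$. Hence $\psi_{st}\to1$ uniformly on typical rows. By construction,

$$\mathbb E_{st}\psi_{st}=1,\qquad \mathbb E_{st}[\psi_{st}\Delta_{st}]=0.\tag{9}$$

**Step 4: Define the local rule.** Let $j$ be in group $t$ and have a typical row $y_j$. Apply Lemma A.3 with $\pi=\pi_t$ and one input for each friend of $j$. For a friend $i$ in group $s$, the input is a row $y_i$ with the law defining $\mathbb E_{st}$, and

$$X_i=\psi_{ts}(y_j)\Delta_{st}(y_i).$$

There are $O(d)$ inputs. Since $y_{js}/\lambda_s\to\omega_sb_{st}/\omega_t$, (8) gives $\sum_iEX_i^2\to\sigma_t(k_{\cdot t})^2$. This limit lies in $(0,\varphi_t^2)$. The other hypotheses follow from Steps 2 and 3. They hold along every sequence of typical rows $y_j$, so one threshold on $d$ works for all such rows.

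Average the resulting function over orderings of friends within each group. This preserves its conditional means. Use it as the treatment probability of $j$. If $y_j$ is atypical, use $\pi_t$. Draw preliminary treatments $\tilde A_j$ independently given the graph, and let $\tilde V_i$ be the resulting exposures.

**Step 5: Compute the cell means in the tree.** Let the root $i$ be in group $s$. The rule gives $E[\tilde A_i\mid y_i]=\pi_s$. Let $j$ be a child in group $t$. Given $(y_i,y_j)$, the remaining inputs of $i$ and $j$ lie in disjoint subtrees. So $\tilde A_i$ and $\tilde A_j$ are conditionally independent, with respective means

$$\pi_s+\psi_{st}(y_i)\Delta_{ts}(y_j)\qquad\text{and}\qquad \pi_t+\psi_{ts}(y_j)\Delta_{st}(y_i).$$

Averaging over $y_j$ and using (8) and (9),

$$E[\tilde A_j\mid y_i]=\pi_t+\Delta_{st}(y_i),$$

$$E[(\tilde A_i-\pi_s)\tilde A_j\mid y_i]=\psi_{st}(y_i)\Big(\pi_t\,\mathbb E_{ts}\Delta_{ts}+\Delta_{st}(y_i)\,\mathbb E_{ts}[\psi_{ts}\Delta_{ts}]\Big)=0.$$

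Uncorrelated binary variables are independent. The first identity in (8) therefore gives

$$E[\tilde V_i\mid y_i,\tilde A_i]=\bar\pi_s+\rho u_i.\tag{10}$$

This holds exactly for every row, including $y_i=0$.

**Step 6: Return to the graph.** For a class $c$ in group $s$, let $\bar u_c=\mathbb E_s[u\mid c]$. By Lemma A.1, class $c$ has $\pi_sn_c+O_P(\sqrt n)$ treated members. By the same lemma and (10), the sum of $\tilde V_i-\bar\pi_s-\rho\bar u_c$ over each preliminary cell is $O_P(\sqrt n)$.

Using fresh randomness, draw independent counts $N_c\sim{\rm Bin}(n_c,\pi_s)$. In each class, flip the fewest treatments needed to reach $N_c$, choosing the people uniformly. Call this design $D_\rho$. It is equivariant, so given $G^*$ and $(N_c)$ the assignment is uniform over vectors with those counts. Hence $D_\rho\in\mathcal D$.

Only $O_P(\sqrt n)$ people are flipped. Flipping $j$ changes the exposure vector by at most $|y_j|$ in $\ell_1$ norm. The average degree in each preliminary cell is $O_P(1)$. Every cell sum therefore changes by $O_P(\sqrt n)$.

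Thus $(D_\rho;\alpha,\tau,\gamma)$ satisfies (4) with

$$\mu_{ca}=\alpha_s+\tau a+\rho\gamma\,\bar u_c.$$

Under $D_0$, equation (10) holds with $1$ in place of $\rho$. So $(D_0;\alpha,\tau,\rho\gamma)$ satisfies (4) with the same numbers. Lemma A.2 completes the proof. □

### A.4 PROOFS OF THEOREM 3.1(a), (c) AND COROLLARY 3.2

**Part (a).** The weight $z_i$ is a function of $c_i$, and $\mathbb E_sz=0$. Under any design in $\mathcal D$, it follows that $\sum_iz_i(\alpha_{t_i}+\tau A_i)=o_P(n)$. Also $\sum_iz_i(Y_i-q_i)=o_P(n)$. Exchanging the order of summation in the exposure term gives

$$\sum_iz_iY_i=\gamma\sum_iz_iu_i+\gamma\sum_j(A_j-\pi_{t_j})Z_j+o_P(n),\tag{11}$$

where

$$Z_j=\sum_iG_{ij}w_{t_i}u_i\mathbf 1\{|y_i|<M\}.$$

By Lemma A.1,

$$\frac1n\sum_iz_iu_i\to_P\sum_s\omega_sw_sv_s\,P\big(1\le{\rm Poisson}(\lambda_s)<M\big)=1+o_d(1).$$

Under $D_0$, the sum over $j$ in (11) is $O_P(\sqrt n)$. This proves consistency.

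At a root in group $t$, the variable $Z$ is compound Poisson. By (6) and the lower bound on $M$, its variance tends to $\sigma_t(w)^2$ and its fourth cumulant is $O(1/d)$. Lyapunov's theorem shows that $Z-\mathbb E_tZ$ converges in law to $\sigma_t(w)\mathcal N$ as $d\to\infty$. The bounded variances give uniform integrability.

For $a\in\{0,1\}$ and real $x$, we have $(a-\pi_t)x\le x_+-\pi_tx$. Apply this, for either choice of sign, to

$$x_j=\pm(Z_j-\mathbb E_tZ)-\sigma_t(w)\Phi^{-1}(1-\pi_t).$$

Subtracting constants from $Z_j$ costs $o_P(n)$, because $\sum_{j:t_j=t}(A_j-\pi_t)=o_P(n)$. In the Gaussian limit, $E[x_+-\pi_tx]=\sigma_t(w)\varphi_t$. Lemma A.1 therefore yields

$$\frac1n\Big|\sum_j(A_j-\pi_{t_j})Z_j\Big|\le\sum_t\omega_t\varphi_t\sigma_t(w)+o_d(1)+o_P(1).$$

The sum on the right is $\kappa$. Substituting in (11) proves (a). □

**Part (c).** If $|\rho-1|>\kappa$, part (a) shows that $\hat\gamma$ separates the two models.

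Otherwise there are $s,t$ with $\bar\pi_s+\rho(\pi_t-\bar\pi_s)\notin[0,1]$. Let $c$ be the class of group-$s$ people whose only friend is in group $t$. Let $U$ be the mean outcome in class $c$ minus the mean outcome in group $s$. Under $D_0$ with slope $\rho\gamma$,

$$U\to_P\rho\gamma(\pi_t-\bar\pi_s).$$

Under any $D\in\mathcal D$ with slope $\gamma$, we have $U=\gamma(\bar V_c-\bar V_s)+o_P(1)$, where the bars denote class and group averages. The mean absolute deviation of each count is $O(\sqrt d)$. Hence, w.h.p. and up to errors $O(n\sqrt d)$,

$$\lambda_s\sum_{t_i=s}V_i\;\approx\;\sum_{t_i=s}|y_i|V_i\;=\;\sum_jA_jy_{js}\;\approx\; n\sum_t\omega_t\pi_t\lambda_{ts}\;=\;n\omega_s\lambda_s\bar\pi_s.$$

So $\bar V_s=\bar\pi_s+O(d^{-1/2})$. Since $\bar V_c\in[0,1]$, the statistic $\bar\pi_s+U/\gamma$ lies within $O(d^{-1/2})$ of $[0,1]$ w.h.p. For large $d$, it separates the models. □

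**Corollary 3.2.** Statement (i) follows from (a).

If $\kappa>1$, then $0$ is interior to $\mathcal R$. Take the design from (b) with $\rho=0$. Under it, every admissible $(\alpha,\tau,\gamma)$ gives a law mutually contiguous with that of $(D_0;\alpha,\tau,0)$. Mutual contiguity is transitive, which gives the first claim of (ii).

In a cell of people with one friend, $V_i\in\{0,1\}$. By (10), its average tends to $\bar\pi_s\in(0,1)$. If $G$ is observed, the difference in mean outcomes between the two exposure values in this cell is $\gamma+O_P(n^{-1/2})$. □

### A.5 EXTREMAL BISECTIONS THAT BALANCE THE SURVEY

From now on $G$ is an Erdős–Rényi graph with edge probability $d/n$. We use the following result of Dembo et al. (2017, Theorem 1.2 and Remark 1.3 in the arXiv version). The minimum and maximum numbers of edges cut by a bisection of $G$ are, w.h.p.,

$$n\big(d/4\mp P_*\sqrt{d/4}+o_d(1)\sqrt d\big).$$

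Write a bisection as $x\in\{-1,1\}^n$. Then $x^\top Gx$ is twice the number of edges minus four times the cut. So, w.h.p. and for either sign,

$$\max_{x\text{ a bisection}}\pm x^\top Gx=(2P_*+o_d(1))\,n\sqrt d.\tag{12}$$

Since $\sum_i|y_i|^2=O_P(n)$, Cauchy–Schwarz shows that changing $o(n)$ coordinates of $x$ changes $x^\top Gx$ by $o_P(n)$.

We also need a discrepancy bound. For sign vectors $z,z'$, the variable $z'^\top(G-EG)z$ is a sum of independent terms bounded by $2$, with total variance at most $2nd$. Bernstein's inequality and a union bound over $4^n$ pairs show that all these variables are at most $Cn\sqrt d$ w.h.p. By convexity, w.h.p.,

$$\|Gz\|_1\le Cn\sqrt d+d\,\Big|\sum_iz_i\Big|\qquad\text{for all }z\in[-1,1]^n.\tag{13}$$

**Lemma A.4.** *For either sign, w.h.p. there is $x\in\{-1,1\}^n$ with*

$$\Big|\sum_{i:c_i=c}x_i\Big|\le n^{2/3}\ \text{ for every class }c,\qquad \pm x^\top Gx\ge(2P_*-o_d(1))\,n\sqrt d.$$

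*Proof.* **Reduction to a multigraph.** Let $d'=d/(1-d/n)$. Let $H$ have independent Poisson$(d'/n)$ edge multiplicities and Poisson$(d'/2n)$ loops at each vertex, with loops counted twice.

The multigraph $H$ is simple with probability bounded away from zero, and conditional on being simple it has the law of $G$. It therefore suffices to prove the lemma for $H$. Also, $H$ and $G$ can be coupled to differ in $O_P(1)$ edges. So (12), (13), and the degree averages from Lemma A.1 hold for $H$.

Give person $i$ exactly $y_{it}$ half-edges pointing to group $t$. Conditional on all rows, $H$ is obtained by matching compatible half-edges uniformly.

**Shuffling the rows.** Choose $x$ uniformly among the optimal bisections of $H$. Its law is exchangeable, so its sum over each group is $O_P(\sqrt n)$. Independently, permute the rows uniformly within groups to obtain $(y_i')$. The sum of $x$ over each class defined by $y'$ is then $O_P(\sqrt n)$.

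For each ordered pair $(s,t)$, detach from every $i$ in group $s$ a uniform set of $(y_{it}-y'_{it})_+$ half-edges pointing to $t$. Call the detached set $\mathcal M_{st}$. Reattach these half-edges by a uniform bijection to the vacancies in group $s$, of which person $i$ has $(y'_{it}-y_{it})_+$. Keep the matching of half-edges unchanged, and call the result $H'$.

Given $y$ and $y'$, these choices are independent of the matching. So $H'$ is a uniform matching with rows $y'$. Since $y'$ has the law of $y$, the multigraph $H'$ has the law of $H$. It remains to prove that

$$|x^\top H'x-x^\top Hx|=O(nd^{1/4})\quad\text{w.h.p.}\tag{14}$$

**The cost of shuffling.** Condition on $(H,x,y')$. A half-edge at $i$ pointing to $t$ moves with probability $h_{it}=(y_{it}-y'_{it})_+/y_{it}$.

Call $i$ good if all entries of $y_i$ and $y_i'$ are within $d^{3/4}$ of their means. For good $i$, we have $h_{it}=O(d^{-1/4})$. The other vertices number at most $Cne^{-c\sqrt d}$ w.h.p. By Cauchy–Schwarz, their total degree is at most $n$ for large $d$. The total number of moved half-edges is $O(n\sqrt d)$ w.h.p.

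Selections at distinct vertices are independent, and there are $O_P(1)$ loops. Hence the number $K$ of edges with both ends moved has conditional mean $O(nd^{1/4})$.

For a moved half-edge $e$, let $o(e)$ and $o'(e)$ be its old and new owners. Let $o^*(e)$ be the old owner of its partner. Then

$$x^\top H'x-x^\top Hx=2\sum_{s,t}\sum_{e\in\mathcal M_{st}}x_{o^*(e)}\big(x_{o'(e)}-x_{o(e)}\big)+O(K).$$

Let $x^{(t)}$ equal $x$ on group $t$ and zero elsewhere. The sums of $x_{o^*(e)}$ and of $x_{o^*(e)}x_{o(e)}$ over $\mathcal M_{st}$ both have conditional means bounded in absolute value by

$$\sum_ih_{it}\,\big|(Hx^{(t)})_i\big|\le Cd^{-1/4}\|Hx^{(t)}\|_1+n=O(nd^{1/4}),$$

where the last step uses (13).

Resampling the selection at $i$ changes either sum, and $K$, by at most $2|y_i|$. By the Efron–Stein inequality, their conditional variances are $O_P(n)$. All three are therefore $O(nd^{1/4})$ w.h.p.

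Finally, condition also on $\mathcal M_{st}$. The sum of $x_{o^*(e)}x_{o'(e)}$ pairs two lists of signs by a uniform bijection. Its mean is at most $|\sum_ex_{o^*(e)}|$ in absolute value, and its variance is at most $2|\mathcal M_{st}|$. It too is $O(nd^{1/4})$ w.h.p. This proves (14). □

### A.6 PROOF OF THEOREM 3.3

Let $\bar V_{ca}$ and $\bar Y_{ca}$ be cell averages, taken to be zero for empty cells. Define

$$g=\sum_c\frac{n_c}n(\bar V_{c1}-\bar V_{c0}),\qquad x_i=2A_i-1.$$

Under every design in $\mathcal D$, the sum of $x$ over each class is $O_P(\sqrt n)$. Hence

$$g=\frac2n\sum_ix_iV_i+o_P(1)=\frac1n\sum_{i:|y_i|>0}\frac{x_i(Gx)_i}{|y_i|}+o_P(1).$$

Replace $1/|y_i|$ by $1/d$. For degrees within $d^{3/4}$ of $d$, the two differ by $O(d^{-5/4})$. By (13), these vertices contribute an error $O(d^{-3/4})$. Each other vertex contributes at most $(1+|y_i|/d)/n$, and their total is $O(e^{-c\sqrt d})$ w.h.p. Therefore, w.h.p. and uniformly over $\mathcal D$,

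$$g=\frac{x^\top Gx}{nd}+O(d^{-3/4}).\tag{15}$$

**Upper bound.** The stratified difference in means satisfies

$$\sum_c\frac{n_c}n(\bar Y_{c1}-\bar Y_{c0})=\bar\tau+\gamma g+O_P(n^{-1/2}),$$

uniformly in $p$ and the design. The vector $x$ differs from a bisection in $O_P(\sqrt n)$ coordinates. By (12) and (15), $|g|\le(2P_*+o_d(1))/\sqrt d$ w.h.p. This gives the upper bound.

**Lower bound.** Define two designs $D^+$ and $D^-$. Draw independent counts $N_c\sim{\rm Bin}(n_c,1/2)$. Among assignments with these counts, choose uniformly from those maximizing $\pm x^\top Gx$. Both designs are equivariant, so they belong to $\mathcal D$.

The vector in Lemma A.4 can be adjusted to these counts by changing $o_P(n)$ coordinates. By (15), w.h.p. under $D^\pm$,

$$\pm g\ge g_d,\qquad\text{where }g_d=(2P_*-o_d(1))/\sqrt d.\tag{16}$$

Suppose $\hat\tau$ has error at most $r$ with probability tending to one, uniformly in $p$ and the design. Fix a closed interval $J\subset(\gamma,1-\gamma)$ of positive length.

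For $\mu\in J^m$, define an auxiliary model $Q^\pm_\mu$ as follows. Draw $(G,A)$ using $D^\pm$, set

$$p_{c,a}=\mu_{ca}-\gamma\bar V_{ca}\in[0,1-\gamma],$$

and generate outcomes from (3).

In this auxiliary model $p$ depends on $(G,A)$, so we must transfer the guarantee for $\hat\tau$ to it. Draw $\mu$ uniformly from $J^m$. Given $(G,A)$, the density of $p$ is then at most $((1-\gamma)/|J|)^m$ times the uniform density on $[0,1-\gamma]^m$.

The average over $\mu$ of $Q^\pm_\mu(|\hat\tau-\bar\tau|>r)$ is thus at most this constant times the worst-case failure probability over fixed $p$. It tends to zero. We can therefore choose a nonrandom sequence $\mu=\mu_n$ along which the failure probabilities under both $Q^+_\mu$ and $Q^-_\mu$ tend to zero.

In both auxiliary models, $q_i=\mu_{ca}+\gamma(V_i-\bar V_{ca})$ on $C_{ca}$. These probabilities are bounded away from $0$ and $1$, and their cell averages are exactly $\mu_{ca}$. By Lemma A.2, the two laws of the observed data are mutually contiguous.

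In both models,

$$\bar\tau=\sum_c\frac{n_c}n(\mu_{c1}-\mu_{c0})-\gamma g.$$

Consider the statistic $U=\sum_c(n_c/n)(\mu_{c1}-\mu_{c0})-\hat\tau$. By (16), w.h.p. $U\ge\gamma g_d-r$ under $Q^+_\mu$, and $U\le-(\gamma g_d-r)$ under $Q^-_\mu$. If $r<\gamma g_d$, the sign of $U$ would separate two mutually contiguous laws, which is impossible. Hence $\operatorname{err}(d)\ge\gamma g_d$, which matches the upper bound. □
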